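\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{fact}{Fact}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eS}{\mathcal{S}}
\newcommand{\eT}{\mathcal{T}}
\newcommand{\eC}{\mathcal{C}}
\newcommand{\eL}{\mathcal{L}}
\newcommand{\eM}{\mathcal{M}}
\newcommand{\eZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cn}[1]{\|#1\|_{\mathrm{coef}}}
\allowdisplaybreaks

\title[Tensor Learning at Growing Order]{The Sample Complexity of Interaction Screening and Pseudolikelihood in Ising Models of Growing Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
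We ask how many samples the $\ell_1$-regularized pseudolikelihood and interaction screening estimators need in a $k$-spin Ising model of maximum degree $d$ and width $\gamma$, when $k$ may grow and no eigenvalue condition is assumed. For $\gamma\ge 16\log d$, the worst-case answer for both estimators is $\exp(\Theta(\gamma D))$, up to a factor logarithmic in the number of parameters. Here $D=D(k,d)$ is explicit. It has the order of the quantum query complexity of identifying one of $d$ strings of length $k$, and in particular $D\asymp\sqrt d$ for all $k\ge d$. The upper bound improves the known $\exp(O(\gamma k))$ guarantees whenever $d=2^{o(k)}$. The lower bound holds for all values of the penalty at once, and says that nearly half of the true hyperedges are missed or given the wrong sign. Thus these two estimators, whose sample complexity is polynomial in the optimal one for pairwise models, are superpolynomially suboptimal at high order.
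\end{abstract}

\maketitle

\section{Introduction}\label{int}
A $k$-spin Ising model describes binary variables that interact in groups of $k$, and tensor learning is the task of finding these groups and their couplings from independent samples. The two standard convex methods are the regularized pseudolikelihood estimator (RPLE) and the regularized interaction screening estimator (RISE). Let $p$ be the number of nodes, $d$ the maximum degree, and $\gamma$ the \emph{width}, that is, the largest total absolute coupling at a node. For $k=2$, both methods succeed with $e^{O(\gamma)}\log p$ samples, up to factors polynomial in $d$ and in the inverse accuracy \cite{vuffrayint,lokhov}. No method avoids a factor $e^{\Omega(\gamma)}$ \cite{santhanam}. So in pairwise models the $\ell_1$ penalty costs at most a constant factor in the exponent.

Less is known for large $k$. Hamilton et al.\ \cite{hkm} gave a greedy algorithm whose sample size is doubly exponential in the degree. Klivans and Meka \cite{km} obtained a sample size with leading factor $e^{O(\gamma k)}$ by multiplicative weights, and Vuffray et al.\ \cite{grise} obtained the leading factor $4^ke^{4\gamma k}$ for $\ell_1$-constrained interaction screening. These two results need no bound on the degree. Liu and Mukherjee \cite{lm} analyzed the RPLE and the RISE with $k$ allowed to grow. In our notation their sample size is of order $\alpha^{-2}d^2e^{4\gamma}\log\binom{p-1}{k-1}$, with no $k$ in the exponent. However, $\alpha$ is a restricted eigenvalue of the unknown model, and a lower bound on it is assumed rather than proved.

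This leaves a wide gap. Does the exponent of these estimators really grow with $k$? If it does not, is it $O(\gamma)$, as for pairwise models? We show that neither guess is right. As $k$ grows, the exponent rises and then saturates at order $\gamma\sqrt d$, and we find its order for all $k$ and $d$. For example, let $k=d$ and $p=d^3$, and let all nonzero couplings be $\pm1$. The guarantees of \cite{km,grise} are then $\exp(O(d^2))$. We prove that the worst-case sample complexity of the RPLE and the RISE is
$$\exp\big(\Theta(d^{3/2})\big),$$
although exhaustive search succeeds with $\exp(O(d\log d))$ samples.

\subsection{The Tensor Recovery Problem}
Throughout, $p\ge k\ge3$, $d\ge2$ and $\gamma>0$. For $T\subseteq[p]$, let $\chi_T(x):=\prod_{i\in T}x_i$. The model is
\begin{equation}\label{model}
\p(x)\propto\exp\Big(\sum_{E\subseteq[p],\,|E|=k}\theta_E\chi_E(x)\Big)\qquad(x\in\{-1,1\}^p),
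\end{equation}
and its hyperedges are the sets $E$ with $\theta_E\ne0$. Let $\eM=\eM(p,k,d,\gamma)$ be the class of models in which each node $i$ lies in at most $d$ hyperedges and satisfies $\sum_{E\ni i}|\theta_E|\le\gamma$. Let $\eM_0\subseteq\eM$ be the subclass in which every nonzero coupling equals $\pm b$, where $b:=\gamma/d$. In the notation of \cite{lm}, $\theta_E=k!J_E$, and one may take $\gamma=k!\beta d$ with $\beta=\max|J_E|$.

Fix a node $r$. Let $\eT$ be the family of $(k-1)$-subsets of $[p]\setminus\{r\}$, and put $P:=|\eT|=\binom{p-1}{k-1}$. The target is $\theta^*:=(\theta_{T\cup\{r\}})_{T\in\eT}$, and $\eS\subseteq\eT$ denotes its support. For $v\in\R^{\eT}$, write $f_v:=\sum_Tv_T\chi_T$. Given independent samples $x^{(1)},\ldots,x^{(n)}$ and a penalty $\lambda>0$, consider
\begin{equation}\label{est}
\hat\theta\in\arg\min_{v\in\R^{\eT}}\ \eL(v)+\lambda\|v\|_1,\qquad \eL(v):=\frac1n\sum_{l=1}^n\phi\big(x_r^{(l)}f_v(x^{(l)})\big).
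\end{equation}
The choice $\phi(y)=\log(1+e^{-2y})$ gives the RPLE, and $\phi(y)=e^{-y}$ gives the RISE. Up to rescaling by $k!$, these are the estimators of \cite{lm}. Our results hold for both losses and for every minimizer.

The answer is expressed through
\begin{equation}\label{defD}
D=D(k,d):=\sqrt{\frac{\kappa\,\ell}{\log_2(2\kappa/\ell)}},\qquad \kappa:=\min\{k,d\},\quad \ell:=\min\{k,\log_2d\}.
\end{equation}
Thus $D\asymp\sqrt d$ for $d\le k$, $D\asymp\sqrt k$ for $k\le d\le k^{O(1)}$, and $D=k$ for $d\ge2^k$.

\subsection{Related Work on Sparse Recovery and Oracle Identification}
Bento and Montanari \cite{bento} showed that the support of the RPLE can be wrong in pairwise models at low temperature. That failure is repaired by thresholding \cite{lokhov}, whereas the one proved here is not. Lower bounds for Lasso-type programs with ill-conditioned Gaussian designs appear in \cite{kkmr}. Our upper bound uses a population version of the robust null space property from compressed sensing \cite[Chapter 4]{fr}.

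In the oracle identification problem, one queries the bits of a string that belongs to a known list, and must name the string. For lists of $d$ strings of length $k$, the worst-case quantum query complexity has the order \eqref{defD}, by results of Ambainis et al.\ \cite{aik04,aik07} and Kothari \cite{kothari}. We need a variant for sets of size $k-1$ in an arbitrarily large universe. Its proof takes the separate treatment of balanced coordinates from \cite{aik07}. It also uses decision trees with predicted answers, due to Lin and Lin \cite{linlin} and Beigi and Taghavi \cite{bt}, which Taghavi \cite{taghavi} applied to oracle identification. We pass from algorithms to polynomials as in Beals et al.\ \cite{beals}, and average over orderings as in Ambainis \cite{ambainis}. Our use of Markov's inequality follows Nisan and Szegedy \cite{ns}. We know of no earlier link between these subjects and the sample complexity of \eqref{est}. The quantum algorithm is only a device for constructing polynomials, and the estimators are unchanged.

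\subsection{Structure of the Paper}
Section \ref{sec:main} starts with a criterion for the success of \eqref{est} and a criterion for its failure, and derives the two main theorems from them. Section \ref{sec:comp} compares the results with exhaustive search and with the restricted eigenvalue approach. The criterion for success is verified in Appendix \ref{app:A}, the hard models are built in Appendix \ref{app:B}, and Appendix \ref{app:C} contains two technical lemmas.

\section{Main Results}\label{sec:main}
Both theorems come from viewing a dual vector $(u_T)_{T\in\eT}$ of \eqref{est} as a polynomial in the indicator vector of $T$. The $\ell_1$ penalty forces this polynomial to be bounded by $1$, and recovery forces it to interpolate the signs of $\theta^*$. In the worst case, each unit of degree costs a factor $e^{\Theta(\gamma)}$ in the sample size.

\subsection{Two general facts about $\ell_1$-penalized estimators}
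Write $\|f\|:=(\E f(X)^2)^{1/2}$, where $X$ follows \eqref{model}. The following condition replaces the restricted eigenvalue assumption. We will prove that it always holds.

\begin{condition}[Robust null space property with constant $K\ge1$]\label{cond1}
For every $v\in\R^{\eT}$,
$$\|v_{\eS}\|_1\le\tanh(\gamma)\,\|v_{\eS^c}\|_1+K\|f_v\|.$$
\end{condition}

\begin{proposition}\label{prop1}
Suppose that a model in $\eM$ satisfies Condition \ref{cond1}. For $\varepsilon\in(0,1)$, put
\begin{equation}\label{lambda}
\xi:=\sqrt{\frac{2\log(4P^2/\varepsilon)}{n}},\qquad\lambda:=8e^{3\gamma}\xi .
\end{equation}
If $\Delta:=64e^{7\gamma+2}K^2\xi<1$, then $\|\hat\theta-\theta^*\|_1\le\Delta$ with probability at least $1-\varepsilon$.
\end{proposition}

\begin{proof}
Let $\eta:=e^{-2\gamma}$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Both losses satisfy $e^y\phi'(y)=e^{-y}\phi'(-y)$, so conditioning on $X_{\setminus r}$ gives $\E\nabla\eL(\theta^*)=0$. Also $|\phi'|\le2e^\gamma$ on $[-\gamma,\gamma]$. Apply Hoeffding's inequality to the $P$ coordinates of the gradient and to the $P^2$ empirical means of $\chi_T\chi_{T'}$. With probability at least $1-\varepsilon$,
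\begin{equation}\label{good}
\|\nabla\eL(\theta^*)\|_\infty\le2e^\gamma\xi=\frac{\lambda\eta}4,\qquad \|f_v\|^2\le\|f_v\|_n^2+\xi\|v\|_1^2\quad\text{for all }v.
\end{equation}
We work on this event. Since $(1-\tanh\gamma)/(1+\tanh\gamma)=\eta$, Condition \ref{cond1} gives
$$\|\theta^*+v\|_1-\|\theta^*\|_1\ge\|v_{\eS^c}\|_1-\|v_{\eS}\|_1\ge\eta\|v\|_1-2K\|f_v\|\ge\frac\eta2\|v\|_1-2K\|f_v\|_n.$$
The last step uses \eqref{good} and $2K\sqrt\xi\le\eta/2$, which follows from $\Delta<1$.

Let $F$ be the objective in \eqref{est}. On $[-\gamma-1,\gamma+1]$ we have $\phi''\ge c:=e^{-2\gamma-2}$. Hence, for $\|v\|_1\le1$, Taylor's theorem yields
\begin{align*}
F(\theta^*+v)-F(\theta^*)&\ge\frac c2\|f_v\|_n^2-2K\lambda\|f_v\|_n+\frac{\lambda\eta}4\|v\|_1\\
&\ge\frac{\lambda\eta}4\|v\|_1-\frac{2K^2\lambda^2}{c}=\frac{\lambda\eta}4\big(\|v\|_1-\Delta\big).
\end{align*}
If $\|\hat\theta-\theta^*\|_1>\Delta$, then some point $\theta^*+v$ on the segment from $\theta^*$ to $\hat\theta$ has $\Delta<\|v\|_1\le1$. Convexity gives $F(\theta^*+v)\le F(\theta^*)$, a contradiction.
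\end{proof}

For the converse, call $v\in\R^\eT$ \emph{$\ell_1$-minimal} if no vector with the same fitted values $f_v(x^{(1)}),\ldots,f_v(x^{(n)})$ has a smaller $\ell_1$ norm. Every solution of \eqref{est} is $\ell_1$-minimal, for every $\lambda>0$ and indeed for every function $\phi$. We record the standard optimality condition.

\begin{proposition}\label{prop2}
If $v$ is $\ell_1$-minimal, then there are real numbers $c_1,\ldots,c_n$ such that $u_T:=\sum_lc_l\chi_T(x^{(l)})$ satisfies $|u_T|\le1$ for all $T\in\eT$, and $u_T=\operatorname{sign}(v_T)$ whenever $v_T\ne0$.
\end{proposition}

\begin{proof}
Let $\mathbf X:=(\chi_T(x^{(l)}))_{l,T}$. The vector $v$ minimizes $\|\cdot\|_1$ on $v+\ker\mathbf X$. So some subgradient $u$ of $\|\cdot\|_1$ at $v$ is orthogonal to $\ker\mathbf X$, and therefore lies in the row space of $\mathbf X$.
\end{proof}

\subsection{The Upper Bound}
Our first theorem assumes only the bounds on the degree and the width.

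\begin{theorem}\label{thm1}
There is an absolute constant $C$ with the following property. Take any model in $\eM$, any node $r$ and any $\varepsilon\in(0,1)$, and choose $\lambda$ as in \eqref{lambda}. Then each of the RPLE and the RISE satisfies, with probability at least $1-\varepsilon$,
$$\|\hat\theta-\theta^*\|_1\le e^{C(\gamma+\log d)D}\sqrt{\frac{\log(2P/\varepsilon)}{n}},$$
provided that the right side is less than $1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:nsp}, Condition \ref{cond1} holds with $K=e^{C_0(\gamma+\log d)D}$ for an absolute constant $C_0$. Also $\xi\le2\sqrt{\log(2P/\varepsilon)/n}$. Since $d\ge2$, and $D\ge1/2$ by Lemma \ref{lem:D}, we have $128e^{7\gamma+2}K^2\le e^{C(\gamma+\log d)D}$ for a suitable absolute $C$. Proposition \ref{prop1} now gives the claim.
\end{proof}

Since $D=O(\sqrt d)$, the prefactor is bounded uniformly in $k$. For fixed $d$ and $\gamma$, both estimators therefore reach any fixed accuracy with $O(k\log p)$ samples, whereas the bounds in \cite{km,grise} are exponential in $k$.

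\subsection{The Lower Bound}
The next theorem shows that the factor $D$ in the exponent is needed.

\begin{theorem}\label{thm2}
Let $d\ge8$, $\gamma\ge16\log d$ and $p\ge k^2d$. There are a model in $\eM_0$ and a node $r$ with $\eS\neq\emptyset$ for which the following holds. If $\delta,\varepsilon\in(0,1)$ and
$$n\le\varepsilon\exp\Big(\frac{\delta\gamma D}{125}\Big),$$
then with probability at least $1-\varepsilon$, every $\ell_1$-minimal vector $v$ satisfies
$$\#\{S\in\eS:\ v_S\,\theta^*_S>0\}\le\frac{1+\delta^2}2\,|\eS|.$$
On this event, the RPLE and the RISE satisfy $\|\hat\theta-\theta^*\|_1\ge\frac{1-\delta^2}2\|\theta^*\|_1$ for all $\lambda>0$ simultaneously.
\end{theorem}

\begin{proof}
Take integers $t,m$ from Lemma \ref{lem:D}(ii), so that $t^2m\ge D^2/64$, and use the model and the notation of Appendix \ref{app:B}. There the sets $T(z)\in\eT$ are indexed by $z\in\{0,1\}^{tm}$. The support is $\eS=\{T(z):z\in\eZ\}$, with $|\eZ|=m^t$ and $\theta^*_{T(z)}=b\,\sigma(z)$ for $z\in\eZ$.

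Let $R$ be the largest number of defects in any of the $n$ samples. By Lemma \ref{lem:defects} and a union bound,
$$\p\Big(R\ge\frac{4\delta D}{125}\Big)\le n\,e^{-\delta\gamma D/125}\le\varepsilon.$$
Suppose that $R<4\delta D/125$. Let $v$ be $\ell_1$-minimal, and take $u$ from Proposition \ref{prop2}. By \eqref{chi}, the function $z\mapsto u_{T(z)}$ is a multilinear polynomial of degree at most $R$. It is bounded by $1$ on $\{0,1\}^{tm}$, so Lemma \ref{lem:markov} gives
$$\frac1{m^t}\sum_{z\in\eZ}\sigma(z)u_{T(z)}\le\Big(\frac{2e^2R^2}{t^2m}\Big)^t\le\Big(\frac{2048\,e^2}{125^2}\,\delta^2\Big)^t\le\delta^2 .$$
Each summand on the left is at least $-1$, and equals $1$ when $v_{T(z)}\theta^*_{T(z)}>0$. Hence the proportion of such $z$ is at most $(1+\delta^2)/2$. Every other $S\in\eS$ has $|v_S-\theta^*_S|\ge b$, which gives the last assertion.
\end{proof}

The theorem covers penalties chosen from the data, such as the BIC rule used in \cite{lm}. Thresholding the estimate cannot increase the number of correct signs.

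For either estimator, let $n^\star$ be the least $n$ such that, for every model in $\eM_0$ and every node, some choice of $\lambda>0$ gives $\|\hat\theta-\theta^*\|_\infty<b/2$ with probability at least $2/3$. The choice may depend on the data and on the model. This is the accuracy at which rounding recovers $\theta^*$.

\begin{corollary}\label{cor}
There is an absolute constant $C$ such that, for all $k\ge3$, $d\ge8$, $\gamma\ge16\log d$ and $p\ge k^2d$,
$$\tfrac12\,e^{\gamma D/250}\le n^\star\le e^{C\gamma D}\log(2P).$$
\end{corollary}

\begin{proof}
For the lower bound, apply Theorem \ref{thm2} with $\delta=\varepsilon=1/2$. For the upper bound, apply Theorem \ref{thm1} with $\varepsilon=1/3$, and use $b/2\ge1/d$ and $\log d\le\gamma$.
\end{proof}

When the coupling $b$ is fixed, the condition $\gamma\ge16\log d$ holds for all large $d$. For smaller widths Theorem \ref{thm1} still applies, but we do not claim that it is sharp. We also do not determine the constant in the exponent, which may differ between the two estimators.

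\section{Two Comparisons}\label{sec:comp}
\subsection{Exhaustive Search}
The obstruction in Theorem \ref{thm2} comes from the penalty and not from a lack of information. A crude benchmark shows this. It rests on the fact that a sparse polynomial is often nonzero under a distribution with bounded conditional biases, an idea used by Awasthi et al.\ \cite{afk}, and we claim no novelty for it.

\begin{proposition}\label{prop3}
Let $\gamma\ge\log d$. Minimize the unpenalized interaction screening loss over the vectors in $\{0,\pm b\}^\eT$ with at most $d$ nonzero entries. For any model in $\eM_0$, the minimizer is $\theta^*$ with probability at least $1-\varepsilon$ once $n\ge e^{C\gamma\log d}\log(2P/\varepsilon)$, where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
Given the other spins, each spin takes each value with probability at least $\pi:=(1+e^{2\gamma})^{-1}$. We claim that a multilinear polynomial $f$ with $j\ge1$ monomials has $\p(f\ne0)\ge\pi^{\log_2j}$. This is clear for $j=1$. Otherwise write $f=g_0+x_ig_1$, with $g_0,g_1$ nonzero and free of $x_i$. One of the two has at most $j/2$ monomials. Wherever that one is nonzero, $f$ is nonzero for some value of $x_i$, so the claim follows by induction.

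For a candidate $v\ne\theta^*$, the polynomial $f_{v-\theta^*}$ has at most $2d$ monomials and takes values in $b\mathbb Z$. Therefore
$$\E\eL(v)-\E\eL(\theta^*)=\E\,\frac{\cosh f_{v-\theta^*}-1}{\cosh f_{\theta^*}}\ge\frac{b^2}2e^{-\gamma}\pi^{\log_2(2d)}\ge e^{-O(\gamma\log d)}.$$
There are at most $(2P+1)^d$ candidates, and each term of $\eL(v)$ lies in $[0,e^\gamma]$. Hoeffding's inequality and a union bound finish the proof.
\end{proof}

If $d\to\infty$ and $\log d=o(k)$, then \eqref{defD} gives $\log d\ll D\ll k$. Throughout this range, the exponent $\gamma D$ is of larger order than that of exhaustive search, and of smaller order than that of \cite{km,grise}.

\subsection{The Restricted Eigenvalue}
Assumption 1 of \cite{lm} asks that $\|f_v\|^2\ge\alpha\|v\|_2^2$ whenever $\|v\|_1\le4\|v_\eS\|_1$. Unlike Condition \ref{cond1}, it does not hold uniformly in $k$, even for $d=2$ and fixed $\gamma$.

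To see this, take distinct nodes $a_{i,0},a_{i,1}$ for $i\le k-1$, and disjoint $(k-1)$-sets $W_i$ of further nodes. Put $S:=\{a_{i,0}:i\le k-1\}$. Give the coupling $b$, where $\tanh^2b=1/3$, to $S\cup\{r\}$ and to all the sets $W_i\cup\{a_{i,0}\}$ and $W_i\cup\{a_{i,1}\}$. The variables $Y_i:=X_{a_{i,0}}X_{a_{i,1}}$ are independent with mean $1/3$. The vector $v\in\R^\eT$ defined by
$$f_v=\chi_S\Big(1-\frac3{k-1}\sum_iY_i\Big)$$
has $\|v\|_1=4\|v_\eS\|_1$, $\|v\|_2\ge1$ and $\|f_v\|^2=8/(k-1)$. Hence $\alpha\le8/(k-1)$.

\appendix
\section{Verification of Condition \ref{cond1}}\label{app:A}
We consider real polynomials in variables $(z_i)_{i\ne r}$, reduced by $z_i^2=z_i$. We write $q(T)$ for the value of $q$ at the indicator vector of $T$, and $\cn q$ for the sum of the absolute values of its coefficients. This norm is submultiplicative.

\begin{lem}\label{lem:select}
There is an absolute constant $C_0$ such that, for every $\eS\subseteq\eT$ with $|\eS|\le d$, there are polynomials $(q_S)_{S\in\eS}$ satisfying:
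\begin{enumerate}
\item[(i)] $q_S(S')=\one\{S=S'\}$ for all $S,S'\in\eS$;
\item[(ii)] $q_S(T)\ge0$ and $\sum_Sq_S(T)\le1$ for all $T\in\eT$;
\item[(iii)] $\deg q_S\le C_0D$ and $\sum_S\cn{q_S}\le d^{C_0D}$.
\end{enumerate}
\end{lem}

Before proving this lemma, we show that it gives Condition \ref{cond1}.

\begin{lem}\label{lem:nsp}
Every model in $\eM$ satisfies Condition \ref{cond1} with $K=e^{C_0(\gamma+\log d)D}$.
\end{lem}

\begin{proof}
Let $x^{\oplus i}$ be $x$ with its $i$th coordinate flipped, and put $\Pi_if(x):=(f(x)-f(x^{\oplus i}))/2$. Since $\p(x^{\oplus i})\le e^{2\gamma}\p(x)$, we have $\|\Pi_if\|\le e^\gamma\|f\|$. Also $\Pi_i\chi_T=\one\{i\in T\}\chi_T$. Substituting the commuting projections $\Pi_i$ for the variables of a polynomial $q$ therefore gives an operator $q(\Pi)$ with
$$q(\Pi)\chi_T=q(T)\chi_T,\qquad\|q(\Pi)f\|\le e^{\gamma\deg q}\cn q\,\|f\|.$$
Fix $v$, and define the linear functional
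$$\Lambda(f):=\sum_{S\in\eS}\operatorname{sign}(v_S)\,\E\big[\chi_S\cdot q_S(\Pi)f\big].$$
By (iii), $|\Lambda(f)|\le K\|f\|$. Moreover,
$$\Lambda(\chi_T)=\sum_{S\in\eS}\operatorname{sign}(v_S)\,q_S(T)\,\E\chi_{S\triangle T}.$$
For $T\in\eS$, this equals $\operatorname{sign}(v_T)$ by (i). For $T\in\eT\setminus\eS$, each set $S\triangle T$ contains some node $i$, and conditioning on $X_{\setminus i}$ gives $|\E\chi_{S\triangle T}|\le\tanh\gamma$. So $|\Lambda(\chi_T)|\le\tanh\gamma$ by (ii). We conclude that
$$K\|f_v\|\ge\Lambda(f_v)\ge\|v_\eS\|_1-\tanh(\gamma)\|v_{\eS^c}\|_1,$$
as required.
\end{proof}

We now turn to Lemma \ref{lem:select}. It is trivial if $|\eS|\le1$. If $d>2^k$, then $D=k$ and we take $q_S=\prod_{i\in S}z_i$. For the rest of this appendix we assume that $|\eS|\ge2$ and $d\le2^k$, so that $\ell=\log_2d$.

A quantum algorithm making $M$ queries to a string $w$ applies to a fixed unit vector a sequence of unitaries, and then measures. Of these unitaries, $M$ are queries and the rest do not depend on $w$. A query is the map $|y,c\rangle\mapsto|y,c+w_y\rangle$ or its inverse, possibly controlled, with addition modulo the alphabet size. We use the following result.

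\begin{fact}[{Lee et al.\ \cite[Theorems 1.1 and 3.4]{lmrss}}]\label{fact}
Let $\Phi$ be a function on a finite set of strings of equal length over a finite alphabet. Suppose that there are vectors $\mathbf u_{w,y},\mathbf v_{w,y}$, indexed by strings $w$ in this set and coordinates $y$, such that for all $w,w'$,
$$\sum_{y:\,w_y\ne w'_y}\langle\mathbf u_{w,y},\mathbf v_{w',y}\rangle=\one\{\Phi(w)\ne\Phi(w')\},\qquad\sum_y\|\mathbf u_{w,y}\|^2\le W,\qquad\sum_y\|\mathbf v_{w,y}\|^2\le W.$$
Then a quantum algorithm computes $\Phi$ with error at most $1/3$ using $O(W)$ queries. The implied constant is absolute.
\end{fact}

We encode a set $T\in\eT$, together with an ordering $(\tau_1,\ldots,\tau_{k-1})$ of its elements, as a string $w$ over $\{0,\ldots,p\}$. There are two cases.
\begin{itemize}
\item If $d\le k$, choose a set $V$ of fewer than $d$ nodes such that the traces $S\cap V$, $S\in\eS$, are distinct. It is found by adding nodes one at a time, each increasing the number of traces. The string consists of the \emph{membership bits} $\one\{i\in T\}$, $i\in V$.
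\item If $d>k$, let $V:=\bigcup_{S\in\eS}S$. The string consists of the membership bits for $i\in V$ and the \emph{list entries} $\tau_a\one\{\tau_a\in V\}$, $a\le k-1$.
\end{itemize}
In both cases, at most $d^3$ pairs $(y,c)$ with $c\ne0$ can occur as $w_y=c$. Indeed, in the second case there are at most $k|V|\le dk^2$ of them.

\begin{lem}\label{lem:alg}
There is a quantum algorithm with $O(D)$ queries which always outputs a member of $\eS$, and which outputs $S$ with probability at least $9/10$ on any encoding of any $S\in\eS$.
\end{lem}

\begin{proof}
Let $\rho:=\kappa/\ell$, $s:=\ell/\log_2(2\rho)$ and $\zeta:=2\rho^{1/4}\ge2$. Note that $D=\sqrt{\kappa s}$.

\emph{Step 1: a decision tree.} The input is an encoding of some $S\in\eS$. We maintain a family $\eC\ni S$ of candidates, initially $\eS$. For $i\in V$, let $\pi_i$ be the fraction of candidates that contain $i$, and let $I:=\{i\in V:\pi_i=1\}$. As $\eC$ shrinks, $I$ can only grow. While $|\eC|\ge2$, apply the first rule that is available:
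\begin{enumerate}
\item[(a)] If $1/\zeta\le\pi_i\le1-1/\zeta$ for some $i$, read the membership bit of $i$.
\item[(b)] If $1-1/\zeta<\pi_i<1$ for some $i$, read its bit. The \emph{predicted} branch is the answer $1$.
\item[(c)] If $d\le k$, then some $i$ has $0<\pi_i<1/\zeta$. Read its bit. The predicted branch is the answer $0$.
\item[(d)] If $d>k$, read the first unread list entry. All values in $I$ form a single branch, which is the predicted one and leaves $\eC$ unchanged. Each value $i\notin I$ has its own branch, on which we keep only the candidates containing $i$.
\end{enumerate}
After (a), (b) or (c), we discard the candidates that disagree with the bit. Every list entry already read lies in the current $I$. So an unread entry exists in (d), since otherwise $S\subseteq I$, which forces $\eC=\{S\}$ because all candidates have the same size.

We count the steps on any input. A step of type (a) multiplies $|\eC|$ by at most $1-1/\zeta$, so there are at most $\zeta\log d\le\zeta\ell$ of them. An unpredicted branch in (b), (c) or (d) divides $|\eC|$ by at least $\zeta$. For (d), this holds because (a) and (b) are unavailable, so that $\pi_i<1/\zeta$ for all $i\in V\setminus I$. The number of these branches is thus at most $\ell/\log_2\zeta\le4s$.

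Finally, at most $2\kappa$ predicted branches are taken in (b), (c) and (d). If $d\le k$, every step removes a candidate. If $d>k$, a predicted branch in (b) adds a node to $I\subseteq S$, and (d) is used at most $k-1$ times. In particular the tree is finite, and the leaf reached determines $S$.

\emph{Step 2: vectors for Fact \ref{fact}.} Give an internal vertex $\nu$ of the tree the weight $\omega_\nu:=\sqrt{\kappa/s}$ if it has type (b), (c) or (d). If it has type (a), put $\omega_\nu:=1$ and declare one of its two branches predicted. Take orthonormal vectors $\mathbf a_\nu,\mathbf b_\nu,\mathbf c_\nu,\mathbf c_{\nu,o}$, for all vertices $\nu$ and all branches $o$ at $\nu$, and set
$$(\mathbf u_{\nu,o},\mathbf v_{\nu,o}):=\begin{cases}\big(\omega_\nu^{-1/2}\mathbf a_\nu,\ \omega_\nu^{-1/2}\mathbf b_\nu\big)&\text{if $o$ is predicted},\\[2pt]
\big(\omega_\nu^{1/2}\mathbf b_\nu+\mathbf c_\nu-\mathbf c_{\nu,o},\ \omega_\nu^{1/2}\mathbf a_\nu+\mathbf c_\nu+\mathbf c_{\nu,o}\big)&\text{otherwise}.\end{cases}$$
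Then $\langle\mathbf u_{\nu,o},\mathbf v_{\nu,o'}\rangle=\one\{o\ne o'\}$. The squared norms are $1/\omega_\nu$ on the predicted branch and $\omega_\nu+2$ on the others.

Let $\mathbf u_{w,y}$ be the sum of $\mathbf u_{\nu,o}$ over the steps $(\nu,o)$ on the path of $w$ that read coordinate $y$, and define $\mathbf v_{w,y}$ likewise. Two inputs can branch differently at $\nu$ only if they differ in the coordinate read there. Hence $\sum_{y:w_y\ne w'_y}\langle\mathbf u_{w,y},\mathbf v_{w',y}\rangle$ counts the vertices at which the two paths separate. This count is $1$ if the leaves differ and $0$ otherwise. So Fact \ref{fact} applies with $\Phi(w)$ equal to the leaf reached by $w$, and
$$W=3\zeta\ell+2\kappa\sqrt{s/\kappa}+4s\big(\sqrt{\kappa/s}+2\big)=3\zeta\ell+6D+8s\le23D,$$
by Lemma \ref{lem:D}(i). A plurality vote over a constant number of runs reduces the error to $1/10$. Any output outside $\eS$ is replaced by a fixed member of $\eS$.
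\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
Run the algorithm of Lemma \ref{lem:alg}, which makes $M=O(D)$ queries, on an arbitrary $T\in\eT$ with a uniformly random ordering. Let $A_S(T)$ be the probability that it outputs $S$. Then
\begin{equation}\label{approx}
A_S(T)\ge0,\qquad\sum_{S\in\eS}A_S(T)=1,\qquad A_S(S)\ge9/10 .
\end{equation}

We first represent $A_S$ by a polynomial. Each query has the form
$$\mathrm{Id}+\sum_{(y,c):\,c\ne0}\one\{w_y=c\}\,H_{y,c},$$
with at most $d^3$ terms in the sum and fixed operators $H_{y,c}$ of norm at most $2$. Expand the final state, and then the probability of the output $S$. For a fixed ordering, this probability is a real linear combination of products of at most $2M$ indicators, and the absolute values of the coefficients sum to at most $(1+2d^3)^{2M}$.

Each indicator has the form $\one\{i\in T\}$ or $\one\{\tau_a=i\}$. Let $U$ be the set of nodes that appear in one such product. Its average over the orderings is $c'\,\one\{U\subseteq T\}$, where $c'\in[0,1]$ does not depend on $T$, because $|T|=k-1$ is fixed. So $A_S$ agrees on $\eT$ with a polynomial, also denoted $A_S$, such that $\deg A_S\le2M$ and $\cn{A_S}\le(1+2d^3)^{2M}$.

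It remains to make the interpolation exact while keeping (ii). By \eqref{approx}, the matrix $G:=(A_S(S'))_{S,S'\in\eS}$ satisfies $\|\mathrm{Id}-G\|_{1\to1}\le1/5$, so $\|G^{-1}\|_{1\to1}\le5/4$. Put
$$g_S:=\sum_{S'\in\eS}(G^{-1})_{S,S'}A_{S'},\qquad h:=\sum_{S\in\eS}g_S^2,\qquad q_S:=g_S^2\,(2-h).$$
For $S'\in\eS$ we have $g_S(S')=\one\{S=S'\}$ and $h(S')=1$, which gives (i). For $T\in\eT$ we have $\sum_S|g_S(T)|\le5/4$, so $h(T)\le25/16<2$. Thus $q_S(T)\ge0$ and $\sum_Sq_S(T)=h(T)(2-h(T))\le1$, which gives (ii). Finally, $\deg q_S\le8M$. With $\Gamma:=\frac54d(1+2d^3)^{2M}$, we have $\sum_S\cn{g_S}\le\Gamma$, and hence $\sum_S\cn{q_S}\le\Gamma^2(2+\Gamma^2)=d^{O(D)}$. This gives (iii).
\end{proof}

\section{Construction of the Hard Models}\label{app:B}
Assume the hypotheses of Theorem \ref{thm2}, take $t,m$ from Lemma \ref{lem:D}(ii), and set
$$N:=tm,\qquad L:=\lfloor3d/4\rfloor\ge5d/8.$$
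Then $N\le k-1$ and $N\le m^t\le d/4$. Split $[N]$ into blocks $B_1,\ldots,B_t$ of size $m$, and choose signs $\sigma_i\in\{-1,1\}$ that sum to zero on each block. Let $\eZ$ be the set of $z\in\{0,1\}^N$ with exactly one $1$ in each block, and put $\sigma(z):=\prod_{i:z_i=1}\sigma_i$.

The model uses the following disjoint sets of nodes:
\begin{itemize}
\item the node $r$, and a set $W_0$ of size $k-1-N$;
\item for each $i\in[N]$, a set $V_i$ of size $L$, with two distinguished elements $a_{i,0},a_{i,1}$;
\item for each $i\in[N]$, sets $W_{i,1},\ldots,W_{i,L}$ of size $k-1$.
\end{itemize}
These are $k-N+NLk\le k^2d$ nodes in all, and any other nodes are isolated. For $z\in\{0,1\}^N$, put
$$T(z):=W_0\cup\{a_{i,z_i}:i\in[N]\}\in\eT.$$
There are two kinds of hyperedges. For $i\in[N]$, $a\in V_i$ and $j\le L$, the set $\{a\}\cup W_{i,j}$ has coupling $b$. For $z\in\eZ$, the set $\{r\}\cup T(z)$ has coupling $b\,\sigma(z)$. Every degree is at most $L+m^t\le d$, so the model belongs to $\eM_0$.

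Call $i\in[N]$ a \emph{defect} of $x$ if $x_{a_{i,0}}\ne x_{a_{i,1}}$. Then
\begin{equation}\label{chi}
\chi_{T(z)}(x)=\chi_{T(0)}(x)\prod_{i\text{ a defect of }x}(1-2z_i).
\end{equation}
The hyperedges of the first kind make defects rare.

\begin{lem}\label{lem:defects}
For every real $y>0$, the probability that $X$ has at least $y$ defects is at most $e^{-\gamma y/4}$.
\end{lem}

\begin{proof}
Let $\p_0$ be the model with the hyperedges through $r$ removed. Under $\p_0$, the events that $i$ is a defect are independent. For each $i$, the $2L$ variables $(X_a)_{a\in V_i}$ and $(\chi_{W_{i,j}}(X))_{j\le L}$ follow the pairwise Ising model with coupling $b$ on the complete bipartite graph $K_{L,L}$. If $i$ is a defect, then these variables are not all equal.

Up to a global sign, a nonconstant configuration on $K_{L,L}$ has $j\in[1,L]$ negative spins, say $j_1$ and $j_2$ on the two sides. The number of edges whose ends disagree is $jL-2j_1j_2\ge jL/2$. So its weight is at most $e^{-bLj}$ times that of a constant configuration. Since $bL\ge5\gamma/8\ge10\log d$, we have $2Le^{-bL}\le1/2$, and therefore
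$$\p_0(i\text{ is a defect})\le\sum_{j\ge1}\big(2Le^{-bL}\big)^j\le4Le^{-bL}.$$
Also $4NLe^{-bL}\le d^2e^{-5\gamma/8}\le e^{-\gamma/2}$. By a union bound over sets of $j:=\lceil y\rceil\ge1$ indices, the $\p_0$-probability of at least $j$ defects is at most $e^{-\gamma j/2}$.

The law of $X_{\setminus r}$ under $\p$ has density $\cosh(f_{\theta^*})/\E_0\cosh(f_{\theta^*})\le e^{bm^t}\le e^{\gamma/4}$ with respect to its law under $\p_0$. Hence the required probability is at most $e^{\gamma/4-\gamma j/2}\le e^{-\gamma j/4}\le e^{-\gamma y/4}$.
\end{proof}

\section{Technical Lemmas}\label{app:C}
The first lemma uses V.~A.~Markov's inequality \cite[Section 5.2]{be}: if a real polynomial $g$ has degree at most $R$ and $|g|\le1$ on $[-1,1]$, then for $1\le t\le R$,
$$|g^{(t)}|\le\frac{R^2(R^2-1^2)\cdots(R^2-(t-1)^2)}{(2t-1)!!}\quad\text{on }[-1,1].$$
By rescaling, if $|g|\le1$ on $[0,1]$, then the coefficient of $y^t$ in $g(y)$ has absolute value at most
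\begin{equation}\label{markov}
\frac{2^tR^{2t}}{t!\,(2t-1)!!}=\frac{(2R)^{2t}}{(2t)!}\le\Big(\frac{eR}t\Big)^{2t}.
\end{equation}
This bound is trivial for $t>R$.

\begin{lem}\label{lem:markov}
Let $\eZ$ and $\sigma$ be as in Appendix \ref{app:B}. If $u$ is a multilinear polynomial of degree at most $R$ with $|u|\le1$ on $\{0,1\}^N$, then
$$\Big|\sum_{z\in\eZ}\sigma(z)u(z)\Big|\le\Big(\frac{2e^2R^2}{t^2}\Big)^t.$$
\end{lem}

\begin{proof}
Let $u_t$ be the homogeneous part of $u$ of degree $t$. For $\epsilon\in\{-1,1\}^t$, define $z^\epsilon\in\{0,1\}^N$ by $z^\epsilon_i:=\one\{\sigma_i=\epsilon_j\}$ for $i\in B_j$. We claim that
\begin{equation}\label{ident}
\sum_{z\in\eZ}\sigma(z)u(z)=\sum_{\epsilon\in\{-1,1\}^t}\epsilon_1\cdots\epsilon_t\,u_t(z^\epsilon).
\end{equation}
By linearity, it is enough to check this for $u=\prod_{i\in U}z_i$. If $U$ meets each block exactly once, both sides equal $\prod_{i\in U}\sigma_i$. If $U$ misses a block $B_j$, the left side vanishes because $\sum_{i\in B_j}\sigma_i=0$, and the right side vanishes on summing over $\epsilon_j$. In the remaining case, $|U|>t$ and $U$ meets some block twice, so $u_t=0$ and $u$ vanishes on $\eZ$. This proves \eqref{ident}.

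Being multilinear, $u$ is bounded by $1$ on $[0,1]^N$. The number $u_t(z^\epsilon)$ is the coefficient of $y^t$ in $g(y):=u(yz^\epsilon)$. Applying \eqref{markov} to each of the $2^t$ terms on the right of \eqref{ident} proves the lemma.
\end{proof}

\begin{lem}\label{lem:D}
Let $\rho:=\kappa/\ell$ and $s:=\ell/\log_2(2\rho)$, so that $D^2=\kappa s$.
\begin{enumerate}
\item[(i)] We have $s\le D$ and $2\rho^{1/4}\ell\le3D$. In particular, $D\ge1/2$.
\item[(ii)] If $d\ge8$, there are an integer $t\ge1$ and an even integer $m\ge2$ with $tm\le k-1$, $m^t\le d/4$ and $t^2m\ge D^2/64$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $1\le\ell\le\kappa$, so $\rho\ge1$ and $s\le\ell\le\kappa$. For $\rho\ge1$, elementary calculus gives $\log_2(2\rho)\le\min\{2\sqrt\rho,\rho^2\}$. Thus $s\le\sqrt{\kappa s}=D$ and $D^2=\ell^2\rho/\log_2(2\rho)\ge\ell^2\sqrt\rho/2$, which proves (i).

For (ii), note that the largest even integer not exceeding a number $y\ge2$ is at least $y/2$. If $s<8$, let $t:=1$, and let $m$ be the largest even integer not exceeding $\min\{k-1,d/4\}$. This minimum is at least $\max\{2,\kappa/4\}$, so $m\ge\kappa/8\ge D^2/64$.

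If $s\ge8$, let $t:=\lfloor s/4\rfloor\ge s/8$, and let $m$ be the largest even integer not exceeding $(\kappa-1)/t$, a number that is at least $2$. Then $tm\le k-1$ and $m\ge\kappa/(4t)$, so $t^2m\ge\kappa s/32=D^2/32$. Moreover,
$$m\le\frac{8\kappa}s=8\rho\log_2(2\rho)\le(2\rho)^3.$$
Since $\ell\ge s\ge8$, we obtain $t\log_2m\le3\ell/4\le\ell-2\le\log_2(d/4)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ambainis}
Ambainis, A. (2005), \textit{Polynomial degree and lower bounds in quantum complexity: collision and element distinctness with small range}, Theory of Computing, 1, 37--46.

\bibitem{aik04}
Ambainis, A., Iwama, K., Kawachi, A., Masuda, H., Putra, R.H. and Yamashita, S. (2004), \textit{Quantum identification of Boolean oracles}, STACS, arXiv:quant-ph/0403056.

\bibitem{aik07}
Ambainis, A., Iwama, K., Kawachi, A., Raymond, R. and Yamashita, S. (2004), \textit{Robust quantum algorithms for oracle identification}, arXiv:quant-ph/0411204.

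\bibitem{afk}
Awasthi, P., Feldman, V. and Kanade, V. (2013), \textit{Learning using local membership queries}, COLT, arXiv:1211.0996.

\bibitem{beals}
Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001), \textit{Quantum lower bounds by polynomials}, Journal of the ACM, 48 (4), 778--797.

\bibitem{bt}
Beigi, S. and Taghavi, L. (2020), \textit{Quantum speedup based on classical decision trees}, Quantum, 4, 241.

\bibitem{bento}
Bento, J. and Montanari, A. (2009), \textit{Which graphical models are difficult to learn?}, NIPS, arXiv:0910.5761.

\bibitem{be}
Borwein, P. and Erd\'elyi, T. (1995), \textit{Polynomials and Polynomial Inequalities}, Springer.

\bibitem{fr}
Foucart, S. and Rauhut, H. (2013), \textit{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser.

\bibitem{hkm}
Hamilton, L., Koehler, F. and Moitra, A. (2017), \textit{Information theoretic properties of Markov random fields, and their algorithmic applications}, NIPS, arXiv:1705.11107.

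\bibitem{kkmr}
Kelner, J.A., Koehler, F., Meka, R. and Rohatgi, D. (2022), \textit{Distributional hardness against preconditioned Lasso via erasure-robust designs}, arXiv:2203.02824.

\bibitem{km}
Klivans, A. and Meka, R. (2017), \textit{Learning graphical models using multiplicative weights}, FOCS, arXiv:1706.06274.

\bibitem{kothari}
Kothari, R. (2014), \textit{An optimal quantum algorithm for the oracle identification problem}, STACS, arXiv:1311.7685.

\bibitem{lmrss}
Lee, T., Mittal, R., Reichardt, B.W., \v{S}palek, R. and Szegedy, M. (2011), \textit{Quantum query complexity of state conversion}, FOCS, arXiv:1011.3020.

\bibitem{linlin}
Lin, C.Y.-Y. and Lin, H.-H. (2016), \textit{Upper bounds on quantum query complexity inspired by the Elitzur--Vaidman bomb tester}, Theory of Computing, 12 (18), 1--35.

\bibitem{lm}
Liu, T. and Mukherjee, S. (2023), \textit{Interaction screening and pseudolikelihood approaches for tensor learning in Ising models}, arXiv:2310.13232.

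\bibitem{lokhov}
Lokhov, A.Y., Vuffray, M., Misra, S. and Chertkov, M. (2018), \textit{Optimal structure and parameter learning of Ising models}, Science Advances, 4 (3).

\bibitem{ns}
Nisan, N. and Szegedy, M. (1994), \textit{On the degree of Boolean functions as real polynomials}, Computational Complexity, 4, 301--313.

\bibitem{santhanam}
Santhanam, N.P. and Wainwright, M.J. (2012), \textit{Information-theoretic limits of selecting binary graphical models in high dimensions}, IEEE Transactions on Information Theory, 58 (7), 4117--4134.

\bibitem{taghavi}
Taghavi, L. (2021), \textit{Simplified quantum algorithm for the oracle identification problem}, arXiv:2109.03902.

\bibitem{grise}
Vuffray, M., Misra, S. and Lokhov, A.Y. (2020), \textit{Efficient learning of discrete graphical models}, NeurIPS, arXiv:1902.00600.

\bibitem{vuffrayint}
Vuffray, M., Misra, S., Lokhov, A.Y. and Chertkov, M. (2016), \textit{Interaction screening: efficient and sample-optimal learning of Ising models}, NIPS, arXiv:1605.07252.

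\end{thebibliography}

\end{document}
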